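\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{defi}[lemma]{Definition}

\title{Optimal fidelity uncertainty relations with a large finite ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fidelity uncertainty relations for $t\ge2$ measurements with $n$ outcomes and an ancilla of dimension $m$, where $t,m$ are fixed and $n$ is large. If $m\ge Ct$, with $C$ a universal constant, then the largest average fidelity with the uniform distribution which can be guaranteed for all states is
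\[
\Big(1-\frac1t\Big)\frac{\Gamma(m+1/2)}{\sqrt m\,\Gamma(m)}-\exp\big(-\Theta(m^2/t)\big).
\]
Haar distributed unitary matrices achieve a value of this form, and no choice of unitary matrices removes the exponentially small term. Previous results for a fixed ancilla determined the distance of this quantity from one up to a constant factor.

The restriction on $m$ is necessary up to the value of $C$: for $t\ge Cm$ the correction is only polynomially small in $t$. As an application, for errors between $1/t$ and $(1+c)/t$ we find the smallest admissible dimension of the ancilla to within one.
\end{abstract}

\section{Introduction}

\subsection{General overview}

An uncertainty relation for a family of measurements says that in every state most of them have an unpredictable outcome. Fawzi, Hayden and Sen \cite{FHS}, motivated by information locking, asked for a strong version of this property, in which the outcomes are on average almost uniformly distributed. This requires leaving a part of the system, the ancilla, unmeasured. Such a relation therefore consumes two resources: the number of measurements and the dimension of the ancilla. We are interested in how much uncertainty given amounts of these resources can provide.

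Consider the space $\C^n\otimes\C^m$, whose second factor is the ancilla. We write its elements as $x=(x_a)_{a=1}^n$ with $x_a\in\C^m$. If the first factor is measured in the computational basis in a pure state $\psi$, the outcome $a$ has probability $\|\psi_a\|^2$. The classical fidelity between this distribution and the uniform one is $N(\psi)$, where
\[
N(x)=\frac1{\sqrt n}\sum_{a=1}^n\|x_a\|.
\]
The following notion is implicit in \cite{FHS} and was studied systematically by Adamczak \cite{A}, who writes $d_A,d_B$ for our $n,m$.

\begin{defi}
For a tuple $\U=(U_1,\ldots,U_t)$ of unitary transformations of $\C^n\otimes\C^m$ put
\[
\eps(\U)=1-\min_{\|\psi\|=1}\frac1t\sum_{k=1}^tN(U_k\psi).
\]
The tuple satisfies the $\eps$-fidelity uncertainty relation if $\eps(\U)\le\eps$. The minimum of $\eps(\U)$ over all tuples is denoted by $\eps_*(n,m,t)$.
\end{defi}

Adamczak proved that independent Haar unitary matrices satisfy the $\eps$-fidelity uncertainty relation with high probability once $t,m\ge C/\eps$, which removed a logarithmic factor from the result of \cite{FHS}. He also showed that both requirements have the correct order \cite[Theorems 2.1 and 2.10]{A}. Thus, for $n\ge2$,
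\begin{equation}\label{eq:known}
\frac1C\Big(\frac1t+\frac1m\Big)\le\eps_*(n,m,t)\le C\Big(\frac1t+\frac1m\Big).
\end{equation}
The constants come from the Majorizing Measure Theorem and from comparisons of moments. When $m$ is larger than $t$, they conceal the effect of the ancilla completely.

More is known about the Shannon entropy of measurements in Haar random bases, without an ancilla. Its minimal average was found up to an additive constant by Adamczak, Lata{\l}a, Pucha{\l}a and \.Zyczkowski \cite{ALPZ}. Recently Adamczak, Bednorz, Bednorz and Godlewski \cite{ABBG} obtained sharp asymptotics for a fixed number of such bases. These results concern another functional, and their additive constants pertain to the Haar model. The quantity $\eps_*$ involves an optimization over all tuples.

\subsection{The optimal error}

For large $n$ a typical state has fidelity close to
\[
c_m=\frac{\Gamma(m+1/2)}{\sqrt m\,\Gamma(m)}=1-\frac1{8m}+O(m^{-2}),
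\]
see \cite[Lemma 3]{IS}. A state which is concentrated on few outcomes of one measurement and is typical for the remaining ones has error close to
\begin{equation}\label{eq:eps0}
\eps_0(m,t)=1-\Big(1-\frac1t\Big)c_m=\frac1t+\frac{t-1}{t}\,(1-c_m).
\end{equation}
We show that for $m\ge Ct$ this expression gives $\eps_*$ to all orders in $1/m$, and yet the value $\eps_0$ itself is out of reach. In the following summary $t\ge2$ and $m$ are fixed and $n$ is sufficiently large.

\begin{itemize}
\item If $m\ge Ct$, then Haar unitary matrices have error at most $\eps_0+e^{-m^2/(Ct)}$ with high probability. Their least uncertain states are concentrated on an exponentially small fraction of the outcomes of one measurement (Theorem \ref{th:haar}).

\item For all $t,m$, every tuple has error at least $\eps_0+(tm)^{-C}e^{-Cm^2/t}$. For $t\ge Cm$ the exponential factor can be dropped, so the first result cannot be extended to this range by any construction (Theorem \ref{th:lower}).

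\item An $\eps$-fidelity uncertainty relation with an ancilla independent of $n$ exists if and only if $t>1/\eps$. When $t\eps$ is close to one, we determine the smallest ancilla to within one dimension (Corollary \ref{cor:ancilla}).
\end{itemize}

The two exponential bounds have a common source. One can try to improve the states leading to \eqref{eq:eps0} by putting some amplitude on further outcomes of the distinguished measurement. This pays off at the outcomes where the gradient of the other $t-1$ fidelities exceeds a fixed threshold, and for a Gaussian gradient such outcomes form a fraction $\exp(-\Theta(m^2/t))$ of all. The main point of the lower bound is that near optimality itself forces the coordinates of this gradient to be approximately Gaussian, whatever the structure of the matrices.

We use three substantial tools from the literature: the bound of \cite{A} for subsets of the sphere, the strong asymptotic freeness theorem of Collins and Male \cite{CM}, and Chatterjee's second order Poincar\'e inequality \cite{Ch}. Norm convergence to free operators was applied to random subspaces in quantum information by Belinschi, Collins and Nechita \cite{BCN}. In their setting the discarded system grows and the retained one is fixed, while here the roles are reversed. Testing Haar bases on one of their own vectors, which is the entropic counterpart of \eqref{eq:eps0}, appears in \cite{ALPZ}.

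\section{Main results}

\subsection{Notation}

We put $d=nm$ and $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ stands for Euclidean and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm. We write $\tau$ both for the normalized trace of a matrix and for the average of a function on $[n]$. Given a tuple $\U$, let $F_k(\psi)=N(U_k\psi)$. Note that $N(x)\le\|x\|$. The letters $C,C_i,K,K_i$ denote universal constants, and $C$ may change between occurrences.

Random unitary matrices are independent and Haar distributed. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$ with all other parameters fixed. A standard Gaussian vector $g$ in a complex space is circularly symmetric, with $\E gg^*=\id$. In $\C^m$ it satisfies $\E\|g\|=c_m\sqrt m$.

The formula for $c_m$ makes sense for all real $m>0$, and Jensen's inequality for a gamma variable gives $c_m\le1$. Since $c_mc_{m+1/2}=(1+\frac1{2m})^{-1/2}$, we obtain the first of the relations
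\begin{equation}\label{eq:cm}
1-\frac1{4m}\le c_m\le1,\qquad \frac{c_{m+1}}{c_m}=\Big(1+\frac1{4m(m+1)}\Big)^{1/2}.
\end{equation}
The second follows directly from the definition.

\subsection{The optimal fidelity uncertainty relation}

\begin{theorem}\label{th:main}
There is a universal constant $C_1$ such that for all $t\ge2$, $m\ge1$ and $n\ge n_0(t,m)$ the following holds.
\begin{itemize}
\item[(i)] If $m\ge C_1t$, then
\[
\exp(-C_1m^2/t)\le\eps_*(n,m,t)-\eps_0(m,t)\le\exp\big(-m^2/(C_1t)\big).
\]
\item[(ii)] If $t\ge C_1m$, then
\[
t^{-C_1}\le\eps_*(n,m,t)-\eps_0(m,t)\le C_1(tm)^{-1/2}.
\]
\end{itemize}
\end{theorem}

The upper bound in (ii) follows from \cite{A} and is included for comparison. The other three bounds are consequences of the next two theorems.

\begin{theorem}\label{th:haar}
There is a universal constant $C_2$ with the following property. If $t\ge2$, $m\ge C_2t$ and $U_1,\ldots,U_t$ are random unitary matrices, then with high probability every unit vector $\psi$ satisfies
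\begin{equation}\label{eq:haar}
\sum_{k=1}^tF_k(\psi)\ge(t-1)c_m+\frac14\min_kF_k(\psi)-e^{-m^2/(C_2t)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:lower}
There is a universal constant $C_3$ such that for $t\ge2$, $m\ge1$, every tuple $\U$ of $t$ unitary transformations of $\C^n\otimes\C^m$ satisfies the following bounds.
\begin{itemize}
\item[(a)] For every $n$, $\ \eps(\U)\ge\eps_0(m,t)-n^{-1/3}$.
\item[(b)] For $n\ge n_0(t,m)$, $\ \eps(\U)\ge\eps_0(m,t)+(tm)^{-C_3}e^{-C_3m^2/t}$.
\item[(c)] For $n\ge n_0(t,m)$ and $t\ge C_3m$, $\ \eps(\U)\ge\eps_0(m,t)+t^{-C_3}$.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that \eqref{eq:haar} holds, $n$ is large and $\psi$ minimizes $\sum_kF_k$. By Theorem \ref{th:lower}(b), some $k$ satisfies $F_k(\psi)\le u:=4e^{-m^2/(C_2t)}$. The $k$-th measurement then has at most $un$ outcomes of probability at least $1/n$, and together they carry probability at least $1-u$.
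\end{remark}

We now record the result of \cite{A} that we need. For a nonempty subset $\Lambda$ of the unit sphere of $\C^d$ let
\[
w(\Lambda)=d^{-1/2}\,\E\sup_{\psi\in\Lambda}\Re\la g,\psi\ra\le1,
\]
where $g$ is standard Gaussian.

\begin{theorem}[Adamczak \cite{A}]\label{th:subset}
Let $t\ge1$, $s>0$, and let $U_1,\ldots,U_t$ be random unitary matrices. With probability at least $1-2e^{-ds^2/C}$,
\begin{equation}\label{eq:subset}
\sup_{\psi\in\Lambda}\Big(\sum_{k=1}^t(1-F_k(\psi))\Big)^{1/2}\le\sqrt{t(1-c_m)}+Kw(\Lambda)+s.
\end{equation}
\end{theorem}

To obtain this form, note that \cite[Theorem 2.2]{A} bounds the expected oscillation on $\Lambda$ of the expression under the supremum by $Kw(\Lambda)$. At a fixed point its mean is at most $\sqrt{t(1-c_m)}$, because $\E F_k(\psi)=c_m/c_d\ge c_m$. For a unit vector $y$, the number $2(1-N(y))$ is the squared distance from $y$ to $\{z\colon\|z_a\|=n^{-1/2}\text{ for all }a\}$. Hence the supremum is $1$-Lipschitz for the metric
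\[
\mathrm{dist}(\U,\U')=\Big(\sum_k\|U_k-U_k'\|_{HS}^2\Big)^{1/2}.
\]
It remains to use the concentration inequality
\begin{equation}\label{eq:conc}
\p(|f(\U)-\E f(\U)|\ge s)\le2e^{-ds^2/C},
\end{equation}
valid for all $1$-Lipschitz functions $f$ (see \cite{MM} and \cite[Lemma 2.3]{A}).

\subsubsection{Theorems \ref{th:haar} and \ref{th:lower} imply Theorem \ref{th:main}}

The upper bound in (i) is immediate from \eqref{eq:haar}. If $m\ge t$, then $\log(tm)\le2m^2/t$, so the polynomial factor in Theorem \ref{th:lower}(b) is absorbed by the exponential one. This gives the lower bound in (i). The lower bound in (ii) is Theorem \ref{th:lower}(c). Finally, for $t\ge m$, the bound \eqref{eq:subset} applied to the whole sphere with $s=1$ gives
\[
\eps_*\le1-c_m+C(tm)^{-1/2}\le\eps_0+C(tm)^{-1/2}.
\]

\subsection{Random unitary matrices}

We treat separately the states for which all fidelities are bounded away from zero and those for which one of them is small. The first class is handled by an inequality for squared fidelities, in which a small constant error is affordable.

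\begin{prop}\label{pr:squares}
For every $\gamma\in(0,1)$ there is $C(\gamma)$ such that, if $t\ge2$ and $m\ge C(\gamma)t$, then for random unitary matrices with high probability
\[
\sum_{k=1}^t\big(1-F_k(\psi)^2\big)\le1+\gamma\qquad\text{for all unit vectors }\psi.
\]
\end{prop}

For the second class the error has to be proportional to the small fidelity.

\begin{prop}\label{pr:corner}
There are universal constants $u_0\in(0,1)$ and $C_4$ such that, if $t\ge2$ and $m\ge C_4t$, then for random unitary matrices the following holds with high probability. For every $k$ and every unit vector $\psi$ with $F_k(\psi)\le u_0$,
\[
\sum_{l\ne k}F_l(\psi)\ge(t-1)c_m-\frac12\max\big(F_k(\psi),e^{-m^2/(C_4t)}\big).
\]
\end{prop}

\subsubsection{The two propositions imply Theorem \ref{th:haar}}

Take $\gamma=u_0/4$ and $C_2=\max(C_4,C(\gamma))$, and let $u=\min_kF_k(\psi)$. If $u\le u_0$, then \eqref{eq:haar} follows from Proposition \ref{pr:corner}. Otherwise
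\[
\sum_k(1-F_k(\psi))=\sum_k\frac{1-F_k(\psi)^2}{1+F_k(\psi)}\le\frac{1+\gamma}{1+u}\le1-\frac u2+\gamma\le1-\frac u4,
\]
which is stronger than \eqref{eq:haar}.

\subsubsection{Proof of Proposition \ref{pr:squares}}

We need the following special case of strong asymptotic freeness.

\begin{theorem}[Collins--Male \cite{CM}]\label{th:CM}
Fix $t,\ell$ and real numbers $v_{ki}$, $k\in[t]$, $i\in[\ell]$. Divide $[d]$ into $\ell$ consecutive intervals whose lengths differ by at most one. Let $D_k$ be the diagonal matrix equal to $v_{ki}$ on the $i$-th interval, and let $U_k$ be random unitary matrices. As $d\to\infty$, the smallest eigenvalue of $\sum_kU_k^*D_kU_k$ converges in probability to the minimum of the spectrum of $\sum_kw_k$. Here $w_1,\ldots,w_t$ are free self-adjoint operators, realized in the reduced free product, with laws $\nu_k=\ell^{-1}\sum_i\delta_{v_{ki}}$.
\end{theorem}

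The next proof decomposes a free product according to the first letter of a word. This is a standard way to estimate free sums, see e.g.\ \cite{HP}, and \cite{L} for exact formulas.

\begin{lemma}\label{le:free}
Let $t\ge2$, $\alpha\in(0,1)$ and $d\ge d_0(t,\alpha)$. If $W_1,\ldots,W_t$ are Hermitian $d\times d$ matrices with spectra in $[\alpha^2,\alpha^{-2}]$ and $\tau(W_k^{-1})\le1$, then
\[
\p\Big(\sum_kU_k^*W_kU_k\ge(t-1-\alpha)\id\Big)\ge\frac12.
\]
\end{lemma}

\begin{proof}
Suppose that there are counterexamples in arbitrarily large dimensions. By invariance of the Haar measure we may take each $W_k$ diagonal with nondecreasing entries. Fix $\ell$ so large that $\theta=1+\alpha^{-2}/\ell$ satisfies $(t-1)/\theta>t-1-\alpha$.

Along a subsequence, the first entry of $W_k$ in the $i$-th interval converges to some $v_{ki}$, for all $k,i$. Then $W_k\ge D_k-o(1)\id$. All entries in the $i$-th interval are at most the first entry of the next one. Hence $\ell^{-1}\sum_{i\ge2}v_{ki}^{-1}\le1$, and so $\int v^{-1}d\nu_k(v)\le\theta$.

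The operators $w_k$ act on the free product $\mathcal K$ of the pointed Hilbert spaces $(L_2(\nu_k),1)$. Let $\Pi_k$ be the projection onto the reduced words whose first letter comes from the $k$-th space. These projections are mutually orthogonal. Under the usual identification $\mathcal K=L_2(\nu_k)\otimes\ker\Pi_k$, the operator $w_k$ is multiplication by $v$ in the first factor, and $\id-\Pi_k$ is the projection onto constants in that factor. By the Cauchy--Schwarz inequality,
\[
\Big|\int f\,d\nu_k\Big|^2\le\theta\int v|f(v)|^2d\nu_k(v),
\]
which means that $\theta w_k\ge\id-\Pi_k$. Summing over $k$ we get $\sum_kw_k\ge\theta^{-1}(t-1)\id$. By Theorem \ref{th:CM}, the probability in the lemma tends to one along our subsequence, a contradiction.
\end{proof}

We will apply the lemma to weights which depend on the state. Since $m$ is fixed, there are exponentially many of them in $d$. To reach the range $m\ge Ct$ we must keep their number below $e^{Ctn}$ and avoid any loss in $t$ when using concentration.

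\begin{proof}[Proof of Proposition \ref{pr:squares}]
For a unit vector $\psi$ let $r_k(a)=\sqrt n\,\|(U_k\psi)_a\|$, so that $\tau(r_k^2)=1$ and $\tau(r_k)=F_k(\psi)$. We may assume $m\ge t$. By Theorem \ref{th:subset}, with high probability every $\psi$ satisfies
\begin{equation}\label{eq:apriori}
\sum_k\tau\big((r_k-1)^2\big)=2\sum_k(1-F_k(\psi))\le K_1:=2(K+2)^2.
\end{equation}

Let $\alpha\le1/4$ be a small number, depending only on $\gamma$, and put
\[
\mathcal R=\big(1+\alpha t^{-1/2}\Z\big)\cap[\alpha,\alpha^{-1}].
\]
Let $\mathcal Q$ be the set of all tuples $q=(q_k)_{k\le t}$ of functions $q_k\colon[n]\to\mathcal R$ with $\sum_k\tau((q_k-1)^2)\le K_1$. They correspond to points $z\in\Z^{tn}$ with $\|z\|^2\le K_1tn/\alpha^2$. As $\sum_{i\in\Z}e^{-i^2}<e$, we have
\[
|\mathcal Q|\le\exp\big((K_1\alpha^{-2}+1)tn\big).
\]

For $q\in\mathcal Q$ let $W_k$ multiply the $a$-th block by $\tau(q_k)/q_k(a)$. These matrices satisfy the assumptions of Lemma \ref{le:free}. Denote by $\mathcal A_q$ the event in that lemma. Since $\p(\mathcal A_q)\ge1/2$, inequality \eqref{eq:conc} gives $\E\,\mathrm{dist}(\U,\mathcal A_q)\le C/\sqrt d$, and therefore, for large $n$,
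\[
\p\big(\mathrm{dist}(\U,\mathcal A_q)>\alpha\big)\le2e^{-nm\alpha^2/C}.
\]
If $m\ge Ct/\alpha^4$, a union bound shows that with high probability $\U$ is within distance $\alpha$ of every $\mathcal A_q$. Fix a tuple with this property for which \eqref{eq:apriori} also holds, and fix $\psi$.

Among the points of $\mathcal R$ lying between $1$ and $r_k(a)$, endpoints included, let $q_k(a)$ be the one closest to $r_k(a)$. Then $q\in\mathcal Q$. We claim that pointwise
\[
\frac{(r_k-q_k)^2}{q_k}\le\frac\alpha t+4\alpha(r_k-1)^2.
\]
Indeed, the left-hand side is at most $\alpha/t$ when $\alpha\le r_k\le1/\alpha$. It is at most $q_k\le2\alpha$ when $r_k<\alpha$, and at most $2\alpha(r_k-1)^2$ when $r_k>1/\alpha$. Thus the numbers $\Delta_k=\frac12\tau((r_k-q_k)^2/q_k)$ satisfy $\sum_k\Delta_k\le C\alpha\le1$. Since $\tau(q_k)+\tau(r_k^2/q_k)=2(F_k(\psi)+\Delta_k)$, we get
\begin{equation}\label{eq:linear}
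\la U_k\psi,W_kU_k\psi\ra=\tau(q_k)\,\tau(r_k^2/q_k)\le(F_k(\psi)+\Delta_k)^2\le F_k(\psi)^2+3\Delta_k.
\end{equation}

Choose $\U'\in\mathcal A_q$ within distance $\alpha$ of $\U$. Write $U_k'\psi=U_k\psi+v_k$, so that $\sum_k\|v_k\|^2\le\alpha^2$, and put $B_k=W_k-\tau(q_k)\id$. Because $q_k$ lies between $1$ and $r_k$, we have $\tau(q_k)\le2$ and $r_k|1/q_k-1|\le|r_k-1|$. Consequently
\[
\|B_k\|\le2/\alpha,\qquad\sum_k\|B_kU_k\psi\|^2\le4\sum_k\tau\big((r_k-1)^2\big)\le4K_1.
\]
Both $U_k\psi$ and $U_k'\psi$ are unit vectors, so the scalar part of $W_k$ contributes equally to their quadratic forms. Using \eqref{eq:linear} and the Cauchy--Schwarz inequality we obtain
\begin{align*}
t-1-\alpha&\le\sum_k\la U_k'\psi,W_kU_k'\psi\ra\\
&\le\sum_k\Big(\la U_k\psi,W_kU_k\psi\ra+2\|B_kU_k\psi\|\|v_k\|+\|B_k\|\|v_k\|^2\Big)
\le\sum_kF_k(\psi)^2+C\alpha.
\end{align*}
It suffices to take for $\alpha$ a small universal multiple of $\gamma$.
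\end{proof}

\subsubsection{Proof of Proposition \ref{pr:corner}}

For $u\in(0,1)$ let $\Lambda_u$ be the set of unit vectors with $N(\psi)\le u$. It is nonempty for large $n$. If $\psi\in\Lambda_u$ and $\lambda\ge2$, then
\[
\Re\la g,\psi\ra\le\sum_a\|g_a\|\|\psi_a\|\le\lambda u\sqrt d+\Big(\sum_a(\|g_a\|-\lambda\sqrt m)_+^2\Big)^{1/2}.
\]
Gaussian concentration gives $\p(\|g_a\|\ge\sqrt m+s)\le e^{-s^2}$, and integration yields $\E(\|g_a\|-\lambda\sqrt m)_+^2\le e^{-m(\lambda-1)^2}$. Hence $w(\Lambda_u)\le\lambda u+e^{-m\lambda^2/8}$. With $\lambda=2+\sqrt{8\log(1/u)/m}$ we obtain
\begin{equation}\label{eq:width}
z_u:=Kw(\Lambda_u)+u\le K_2u\Big(1+\sqrt{\frac{\log(1/u)}m}\Big).
\end{equation}

Choose a universal $u_0$ such that $2K_2^2u(1+\log(1/u))\le1/8$ for $u\le u_0$. Then $z_u^2\le u/8$ for such $u$. Put $u_1=e^{-m^2/(C_4t)}$. If $C_4$ is large enough and $m\ge C_4t$, then $u_1\le u_0$, and \eqref{eq:width} gives, for $u\in[u_1,u_0]$,
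\[
\sqrt{t/m}\;z_u\le2K_2u/\sqrt{C_4}\le u/8.
\]

Fix $k$ and $u\in[u_1,u_0]$. Conditionally on $U_k$, apply Theorem \ref{th:subset} with $s=u$ to the other $t-1$ matrices and to the set $U_k^{-1}\Lambda_u$, which has the same width as $\Lambda_u$. By \eqref{eq:cm}, $2\sqrt{(t-1)(1-c_m)}\le\sqrt{t/m}$. Thus with high probability all $\psi$ with $F_k(\psi)\le u$ satisfy
\[
\sum_{l\ne k}(1-F_l(\psi))\le(t-1)(1-c_m)+\sqrt{t/m}\;z_u+z_u^2\le(t-1)(1-c_m)+\frac u4.
\]
This holds simultaneously for all $k$ and all $u=2^{-i}u_0\ge u_1$, $i\ge0$, because the number of these pairs does not depend on $n$. If $F_k(\psi)\le u_0$, then one such $u$ satisfies $F_k(\psi)\le u\le2\max(F_k(\psi),u_1)$, and the proposition follows. \qed

\subsection{Optimality. Lower bounds for arbitrary unitary matrices}

In this section $\U$ is deterministic. Multiplying on the right by $U_1^{-1}$, we may assume that $U_1=\id$. Let $\mathcal J=\{2,\ldots,t\}\times[n]$. For $j=(k,a)\in\mathcal J$ define $V_j\colon\C^d\to\C^m$ by $V_jx=(U_kx)_a$. Then
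\begin{equation}\label{eq:frame}
V_jV_j^*=\id,\qquad\sum_{j\in\mathcal J}V_j^*V_j=(t-1)\id.
\end{equation}
Split $V_j$ into $m\times m$ blocks $V_{jb}$, $b\in[n]$, and put $p_{jb}=\|V_{jb}\|_{HS}^2/m$. For each $k$ the matrix $(p_{(k,a)b})_{a,b}$ is doubly stochastic. For $S\subseteq[n]$ let $P_S$ be the projection onto the blocks indexed by $S$.

A basis vector is not a sufficient test state here, since it may have fidelity one in all the other measurements. We use Gaussian vectors supported on a small set of blocks. They prove Theorem \ref{th:lower}(a) and also show that in a nearly optimal tuple the blocks $V_{jb}$ are small.

\begin{lemma}\label{le:flat}
Let $\eta=t(\eps(\U)-\eps_0(m,t))$. Then $\eta\ge-tn^{-1/3}$ and
\[
\frac1n\sum_{j,b}p_{jb}^2\le11\eta+19tn^{-1/3}.
\]
\end{lemma}

\begin{proof}
The function $(\lambda_i)\mapsto\E(\sum_{i\le m}\lambda_i|g_i|^2)^{1/2}$ is concave and symmetric on $\R_+^m$. Therefore every circularly symmetric Gaussian vector $y$ in $\C^m$ satisfies
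\begin{equation}\label{eq:schur}
\E\|y\|\le c_m(\E\|y\|^2)^{1/2}.
\end{equation}
Let $|S|=\ell=\lceil n^{1/3}\rceil$ and $x=P_Sg/\sqrt{\ell m}$. Then $\E\|x\|=c_{\ell m}$, $\E N(x)\le\sqrt{\ell/n}$ and $\E\|V_jx\|^2=q_j:=\ell^{-1}\sum_{b\in S}p_{jb}$. Put
\[
D_S=\frac12\sum_j\big(\sqrt{q_j}-n^{-1/2}\big)^2=t-1-n^{-1/2}\sum_j\sqrt{q_j}.
\]
By the definition of $\eta$, we have $\sum_kN(U_kx)\ge L\|x\|$, where $L=(t-1)c_m-\eta\in[0,t]$. Taking expectations and using \eqref{eq:cm} and \eqref{eq:schur}, we get
\[
L-\frac t{4\ell}\le\sqrt{\ell/n}+c_m(t-1-D_S).
\]
Thus $0\le c_mD_S\le\eta+tn^{-1/3}$, which proves the first assertion.

If $q_j>4/n$, then $\ell^{-1}\sum_{b\in S}p_{jb}^2\le q_j\le4(\sqrt{q_j}-n^{-1/2})^2$. Otherwise $\ell^{-1}\sum_{b\in S}p_{jb}^2\le\ell q_j^2\le4\ell q_j/n$. Hence
\[
\frac1\ell\sum_{b\in S}\sum_jp_{jb}^2\le8D_S+\frac{4\ell t}n.
\]
We conclude by using $c_m\ge3/4$ and averaging over $S$.
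\end{proof}

For parts (b) and (c) we perturb such a test vector. The normal approximation will come from the following result.

\begin{theorem}[Chatterjee {\cite[Theorem 2.2]{Ch}}]\label{th:clt}
Let $G$ be a standard real Gaussian vector and let $\Phi$ be a $C^2$ function with $\|\nabla\Phi\|\le\kappa_1$ and $\|\nabla^2\Phi\|\le\kappa_2$ everywhere. If $\Phi(G)$ has mean zero and variance $\sigma^2>0$, then the total variation distance between its law and $\mathcal N(0,\sigma^2)$ is at most $2\sqrt5\,\kappa_1\kappa_2/\sigma^2$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:lower}(b) and (c)]
Put
\[
\sigma^2=\frac t{4096m^2},\qquad\pi_0=\p\big(|\mathcal N(0,1)|\ge1+1/\sigma\big)\ge C^{-1}e^{-Cm^2/t}.
\]
Let $\rho=(tm)^{-A}\pi_0$ in part (b) and $\rho=(tm)^{-A}$ in part (c), where $A$ is a large universal constant. In particular $\rho\le1/20$. We write $X\lesssim Y$ if $X\le(tm)^CY$ with a universal $C$ which does not depend on $A$. Throughout, $n$ is sufficiently large in terms of $t,m,\rho$, and the terms $o(1)$ are uniform in $\U$.

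Set $\eta=\rho^{50}$. It is enough to derive a contradiction from the assumption $\eps(\U)\le\eps_0+\eta/t$. With $L=(t-1)c_m-\eta>0$, this assumption and Lemma \ref{le:flat} give
\begin{equation}\label{eq:assume}
\sum_b\|x_b\|+\sum_j\|V_jx\|\ge L\sqrt n\,\|x\|\quad(x\in\C^d),\qquad\sum_{j,b}p_{jb}^2\le12\eta n.
\end{equation}

\medskip
\noindent\emph{Step 1. Choice of the support.}
Let $\delta=\rho^4$ and include each $b\in[n]$ in $S$ independently with probability $\delta$. For $j,j'\in\mathcal J$ put
\[
\xi_{jj'}=V_j(\delta^{-1}P_S-\id)V_{j'}^*=\sum_b\big(\delta^{-1}\mathbf 1_{\{b\in S\}}-1\big)V_{jb}V_{j'b}^*.
\]
The summands are independent and centered, and their Hilbert--Schmidt norms are at most $\delta^{-1}m\sqrt{p_{jb}p_{j'b}}$. Expanding the fourth moment gives
\[
\E\|\xi_{jj'}\|_{HS}^4\le3\delta^{-4}m^4\Big(\sum_bp_{jb}p_{j'b}\Big)^2.
\]
The matrix $p=(p_{jb})$ has row sums $1$ and column sums $t-1$, so $\|p\|^2\le t$. By \eqref{eq:assume}, $\|pp^T\|_{HS}^2\le12t\eta n$. Using the Markov and Chebyshev inequalities we can therefore fix a set $S$ such that
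\begin{equation}\label{eq:xi}
|S|=(1+o(1))\delta n,\qquad\sum_{j,j'}\|\xi_{jj'}\|_{HS}^4\lesssim n\rho^8.
\end{equation}
Let $\mathcal G=\{j\in\mathcal J\colon\|\xi_{jj}\|_{HS}\le1/10\}$. From \eqref{eq:xi} and H\"older's inequality,
\begin{equation}\label{eq:diag}
|\mathcal J\setminus\mathcal G|\lesssim n\rho^8,\qquad\sum_j\|\xi_{jj}\|_{HS}^2\lesssim n\rho^4,\qquad\sum_j\|\xi_{jj}\|_{HS}\lesssim n\rho^2.
\end{equation}

From now on $x=\delta^{-1/2}P_Sg$, and expectations refer to $g$. Note that $\|x\|/\sqrt d\to1$ in $L_2$. The vector $V_jx$ has covariance $\id+\xi_{jj}\le\delta^{-1}\id$. For $j\in\mathcal G$ set
\[
T_j=\delta^{-1/2}(\id+\xi_{jj})^{-1/2}V_jP_S,\qquad y_j=T_jg.
\]
Each $y_j$ is standard Gaussian in $\C^m$. Moreover,
\begin{equation}\label{eq:T}
\E\|V_jx-y_j\|^2=\|(\id+\xi_{jj})^{1/2}-\id\|_{HS}^2\le\|\xi_{jj}\|_{HS}^2,\qquad\sum_{j\in\mathcal G}T_j^*T_j\le2t\rho^{-4}\id.
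\end{equation}

\medskip
\noindent\emph{Step 2. The gradient has almost no large blocks.}
Let $\phi(y)=\sqrt{\|y\|^2+\rho^2}$ on $\C^m=\R^{2m}$. This function is $1$-Lipschitz, its second derivative has norm at most $1/\rho$, and its third derivative has norm at most $C/\rho^2$. By \eqref{eq:assume}, the function
\[
\Psi(z)=\sum_b\|z_b\|+\sum_j\phi(V_jz)-L\sqrt n\,\|z\|
\]
is nonnegative on $\C^d$. We claim that
\begin{equation}\label{eq:almostmin}
\E\Psi(x)\lesssim n\rho^2.
\end{equation}
The first sum has expectation at most $|S|\sqrt{m/\delta}\lesssim n\rho^2$. For $j\in\mathcal G$ we use $\phi(y)\le\|y\|+\rho^2/(2\|y\|)$, the bound $\E\|y_j\|^{-1}\le\sqrt\pi$ and \eqref{eq:T} to get
\[
\E\phi(V_jx)\le c_m\sqrt m+\rho^2+\|\xi_{jj}\|_{HS}.
\]
For the other indices $\E\phi(V_jx)\le1+\sqrt{m/\delta}$. Finally, $L\sqrt n\,\E\|x\|=((t-1)c_m-\eta+o(1))n\sqrt m$. The main terms cancel, and \eqref{eq:diag} gives \eqref{eq:almostmin}.

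Define
\[
Z'=\sum_jV_j^*\nabla\phi(V_jx)-L\sqrt n\,\frac x{\|x\|}.
\]
By the triangle inequality, Taylor's formula, \eqref{eq:frame} and convexity of the norm, every $h\in\C^d$ satisfies
\[
0\le\Psi(x-h)\le\Psi(x)+\sum_b\|h_b\|-\Re\la Z',h\ra+\frac t{2\rho}\|h\|^2.
\]
Take $h_b$ in the direction of $Z_b'$, of length $\frac\rho t(\|Z_b'\|-1)_+$. This yields
\begin{equation}\label{eq:descent}
\sum_b(\|Z_b'\|-1)_+^2\le\frac{2t}\rho\Psi(x).
\end{equation}

We replace $Z'$ by the vector
\[
Z=\sum_{j\in\mathcal G}V_j^*f(y_j),\qquad\text{where}\quad f(y)=\nabla\phi(y)-\frac{c_m}{\sqrt m}\,y.
\]
By \eqref{eq:frame}, the difference $Z'-\sum_{j\in\mathcal J}V_j^*f(V_jx)$ has norm $\big|(t-1)c_m\|x\|/\sqrt m-L\sqrt n\big|$, whose second moment is $n(\eta^2+o(1))$. Also $\|\sum_jV_j^*v_j\|^2\le t\sum_j\|v_j\|^2$ for all $v_j\in\C^m$. The map $f$ is $(2/\rho)$-Lipschitz and $\|f(y)\|\le1+\|y\|$. Using the first property on $\mathcal G$ and the second on its complement, we obtain from \eqref{eq:diag} and \eqref{eq:T} that $\E\|Z-Z'\|^2\lesssim n\rho^2$. Together with \eqref{eq:almostmin} and \eqref{eq:descent} this gives
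\begin{equation}\label{eq:excess}
\E\sum_b(\|Z_b\|-1)_+^2\lesssim n\rho.
\end{equation}

\medskip
\noindent\emph{Step 3. Different measurements cannot cancel each other.}
We will show that
\begin{equation}\label{eq:variance}
\E\|Z\|^2\ge\frac{tn}{512m}=8d\sigma^2.
\end{equation}
Let $y$ be standard Gaussian in $\C^m$. The map $f$ commutes with all real orthogonal transformations, and so does its projection onto the third Wiener chaos. This projection therefore has the form $(\beta\|y\|^2+\beta')y$ with $\beta,\beta'\in\R$. It is orthogonal to $y$, so it equals $\beta H(y)$, where
\[
H(y)=(\|y\|^2-m-1)y.
\]
The moments of the gamma distribution give
\[
\E\|H(y)\|^2=m(m+1),\qquad\E\Big\la\frac y{\|y\|},H(y)\Big\ra=-\frac{c_m\sqrt m}2.
\]
Since $0\le\|y\|-\la\nabla\phi(y),y\ra\le\rho$, replacing $y/\|y\|$ by $\nabla\phi(y)$ changes the last expectation by at most $\rho\sqrt{m+1}$. Thus $|\beta|m(m+1)\ge\sqrt m/4$, and $\beta^2\ge1/(64m^3)$. Projecting $Z$ onto the third chaos of $g$, we find
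\begin{equation}\label{eq:chaos}
\E\|Z\|^2\ge\frac1{64m^3}\,\E\Big\|\sum_{j\in\mathcal G}V_j^*H(y_j)\Big\|^2.
\end{equation}

Fix $j,j'\in\mathcal G$ and write $R=\E y_jy_{j'}^*$ and $M=V_jV_{j'}^*$. The $i$-th coordinate of $H(y)$ is the sum over $l$ of the Wick products of $y^{(i)},y^{(l)},\overline{y^{(l)}}$, where superscripts denote coordinates. Hence Wick's formula gives
\[
Q:=\E H(y_j)H(y_{j'})^*=\|R\|_{HS}^2R+RR^*R.
\]
In particular $\tr(R^*Q)\ge\|R\|_{HS}^4$ and $\|Q\|_{HS}\le2\|R\|_{HS}^3$. The contribution of the pair $(j,j')$ to the expectation on the right-hand side of \eqref{eq:chaos} is $\Re\tr(M^*Q)$. By the definitions,
\[
M=(\id+\xi_{jj})^{1/2}R\,(\id+\xi_{j'j'})^{1/2}-\xi_{jj'}.
\]
Both square roots are within $0.052$ of the identity in operator norm, so $\|M-R\|_{HS}\le\frac18\|R\|_{HS}+\|\xi_{jj'}\|_{HS}$. It follows that
\[
\Re\tr(M^*Q)\ge\frac34\|R\|_{HS}^4-2\|\xi_{jj'}\|_{HS}\|R\|_{HS}^3\ge\frac12\|R\|_{HS}^4-1024\|\xi_{jj'}\|_{HS}^4.
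\]
For $j=j'$ we have $\|R\|_{HS}^4=m^2$. Since $|\mathcal J|\ge tn/2$, summation over all pairs, with \eqref{eq:xi} and \eqref{eq:diag}, gives for large $A$
\[
\E\Big\|\sum_{j\in\mathcal G}V_j^*H(y_j)\Big\|^2\ge\frac12m^2|\mathcal G|-1024\sum_{j,j'}\|\xi_{jj'}\|_{HS}^4\ge\frac{m^2tn}8.
\]
This proves \eqref{eq:variance}.

Part (c) now follows. If $t\ge2048m$, then $\E\|Z\|^2\ge4n$. As $\|Z_b\|^2\le2+2(\|Z_b\|-1)_+^2$, the left-hand side of \eqref{eq:excess} is at least $n$, which is impossible for large $A$.

\medskip
\noindent\emph{Step 4. Gaussian tails force large blocks.}
Let $e_1,\ldots,e_{2d}$ be a real orthonormal basis of $\C^d$, each element of which is supported in one block. Put
\[
X_i=\Re\la e_i,Z\ra=\sum_{j\in\mathcal G}\Re\la V_je_i,f(T_jg)\ra,\qquad\sigma_i^2=\E X_i^2,\qquad\mu_i=\max_j\|V_je_i\|.
\]
The variables $X_i$ are centered because $f$ is odd. As functions of $g$, their first and second derivatives in a unit direction $v$ are bounded respectively by
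\[
\frac2\rho\sum_{j\in\mathcal G}\|V_je_i\|\|T_jv\|\lesssim\rho^{-3},\qquad\frac C{\rho^2}\sum_{j\in\mathcal G}\|V_je_i\|\|T_jv\|^2\lesssim\mu_i\rho^{-6},
\]
where we used \eqref{eq:frame} and \eqref{eq:T}. The Gaussian Poincar\'e inequality gives $\sigma_i^2\lesssim\rho^{-6}$.

If $e_i$ lies in the $b$-th block, then $\|V_je_i\|^2\le mp_{jb}$. Thus $\sum_i\mu_i^4\lesssim n\rho^{50}$ by \eqref{eq:assume}. The number of indices with $\mu_i>\rho^{10}$ is therefore $\lesssim n\rho^{10}$, and their contribution to $\sum_i\sigma_i^2$ is $\lesssim n\rho^4$. The indices with $\sigma_i<\sigma$ contribute at most $2d\sigma^2$. By \eqref{eq:variance}, for large $A$ the set $I=\{i\colon\mu_i\le\rho^{10},\ \sigma_i\ge\sigma\}$ satisfies
\[
\sum_{i\in I}\sigma_i^2\ge d\sigma^2.
\]

For $i\in I$, Theorem \ref{th:clt} shows that the total variation distance between the law of $X_i$ and $\mathcal N(0,\sigma_i^2)$ is $\lesssim\rho$. For large $A$ it is at most $\pi_0/2$. So with probability at least $\pi_0/2$ we have $|X_i|\ge(1+1/\sigma)\sigma_i\ge\sigma_i+1$. Each block contains $2m$ of the vectors $e_i$, whence
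\[
\E\sum_b(\|Z_b\|-1)_+^2\ge\frac1{2m}\sum_{i\in I}\E(|X_i|-1)_+^2\ge\frac{n\sigma^2\pi_0}4.
\]
Comparing with \eqref{eq:excess} we obtain $\pi_0\lesssim\rho=(tm)^{-A}\pi_0$. This is false for large $A$, and part (b) is proved.
\end{proof}

\subsection{The smallest ancilla}

By Theorem \ref{th:lower}(b), if $\eps\le1/t$, then no fixed ancilla allows an $\eps$-fidelity uncertainty relation for large $n$. By Theorem \ref{th:haar}, if $\eps>1/t$, then every sufficiently large fixed ancilla does. Near this threshold our bounds distinguish almost all consecutive dimensions.

\begin{corollary}\label{cor:ancilla}
There is a universal $c>0$ with the following property. Let $t\ge2$ and $1/t<\eps\le(1+c)/t$, and let $m_0$ be the least positive integer with $(1-1/t)c_{m_0}>1-\eps$. Then
\[
m_0=\frac{t-1}{8(t\eps-1)}+O(1).
\]
If $m<m_0$ and $n$ is large, no $t$ unitary matrices satisfy the $\eps$-fidelity uncertainty relation. For each fixed $m>m_0$, random unitary matrices satisfy it with high probability.
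\end{corollary}

\begin{proof}
The condition defining $m_0$ reads $1-c_m<(t\eps-1)/(t-1)$. The sequence $c_m$ is increasing by \eqref{eq:cm}, and $(1-c_m)^{-1}=8m+O(1)$. This gives the formula for $m_0$.

If $m<m_0$, then $\eps_0(m,t)\ge\eps$ and Theorem \ref{th:lower}(b) applies. If $m>m_0$, then by \eqref{eq:cm},
\[
\eps-\eps_0(m,t)\ge\frac12(c_m-c_{m-1})\ge\frac1{Cm^2}.
\]
For small $c$ we have $m\ge C_2t$ and $e^{-m^2/(C_2t)}\le e^{-m}\le1/(Cm^2)$. Theorem \ref{th:haar} completes the proof.
\end{proof}

\subsection{Euclidean embeddings}

As observed in \cite{FHS}, a tuple $\U$ defines the subspace $\{(U_1x,\ldots,U_tx)\colon x\in\C^d\}$ of the complex space $\ell_1^{tn}(\ell_2^m)$. On this subspace
\[
(1-\eps(\U))\sqrt{tn}\,\|z\|\le\|z\|_{\ell_1^{tn}(\ell_2^m)}\le\sqrt{tn}\,\|z\|,
\]
and the constant on the left is attained. Theorem \ref{th:main} describes its best value among subspaces of this form.

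For $t=2$, the graphs of a unitary $U$ and of $-U$ are orthogonal complements, as in Kashin's decomposition \cite{K}. In this case we obtain that for all sufficiently large $m$ and all $n\ge n_0(m)$,
\[
\max_U\min_{x\ne0}\frac{\|x\|_{\ell_1^n(\ell_2^m)}+\|Ux\|_{\ell_1^n(\ell_2^m)}}{\sqrt n\,\|x\|}=\frac{\Gamma(m+1/2)}{\sqrt m\,\Gamma(m)}-e^{-\Theta(m^2)}.
\]

\section{Concluding remarks}

For $m\ge Ct$ and large $n$, Theorem \ref{th:main} replaces the order of magnitude \eqref{eq:known} by an explicit formula with a remainder $\exp(-\Theta(m^2/t))$. In this range no construction improves on Haar unitary matrices by more than an exponentially small amount. For $t\ge Cm$ the remainder is polynomial in $t$, so the behaviour of the optimal relation changes when the number of measurements becomes comparable to the dimension of the ancilla.

We have not located this change more precisely than up to a constant factor. We have not identified the constant in the exponent or the exact power in the polynomial range either. Finally, the proof of Theorem \ref{th:haar} uses a qualitative form of strong convergence, and so it gives no explicit bound on how large $n$ has to be.

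\end{document}
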